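\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\Rloc}{R_{\mathrm{loc}}}
\newcommand{\Rsos}{R_{\mathrm{SoS}}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Ts}{\mathsf{T}}

\begin{document}
\title{Noisy Non-Adaptive Group Testing: The Exact Rate of\\ Sum-of-Squares Decoding Under Bernoulli Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex relaxation of maximum-likelihood decoding, when it succeeds, both finds the defective set and proves that no other set explains the tests better. We determine the rate up to which the sum-of-squares hierarchy of such relaxations succeeds, under Bernoulli designs with a known number $k\asymp p^\theta$ of defectives among $p$ items, for every $\theta\in(0,1)$ and every binary noise channel. Below an explicit rate $R^*$, a constant level finds all but a vanishing fraction of the defectives. Above $R^*$, even level $k^{1-\epsilon}$ has an optimal solution that misses a constant fraction. For exact recovery at levels $k^{1-\Omega(1)}$, the threshold is the smaller of $R^*$ and the rate at which a single swap defeats maximum likelihood. With the design parameter optimized, the threshold for the reverse Z-channel equals the rate obtained by Scarlett and Johnson with their definite defectives approach. For the Z-channel, which has the same Shannon capacity, it is always smaller, by a factor of exactly $e$ in sparse regimes. Linear programming attains both. For symmetric noise, the threshold is positive if and only if the flip probability is below $1/3$.
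\end{abstract}
\begin{IEEEkeywords}
Group testing, convex relaxation, sum of squares, linear programming, Z channel
\end{IEEEkeywords}

\section{Introduction}

In group testing, a few defective items are to be found in a large population by testing pools of items. Each test reports, possibly with errors, whether its pool contains a defective; see \cite{AJS} for a survey. In the noiseless problem, the definite defectives (DD) algorithm \cite{ABJ} has a useful property besides its speed: when it finds the defective set, it has also proved that no other set of that size is consistent with the outcomes.

Scarlett and Johnson \cite{SJ} extended DD to noisy tests, and their results raise two questions. First, under reverse Z-channel noise of level $\rho$, their rate stays at $\frac{1-\rho}{e\log 2}$ throughout the sparse regime, and they show that their algorithm cannot exceed this value. Does this limit belong to one algorithm, or to a broad class? Second, their bounds suggest that in sparse regimes, false positives are easier to handle than false negatives, although the two channels have equal capacity. They had no converse to confirm this.

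We answer both questions for convex relaxations of maximum-likelihood (ML) decoding, from the linear program (LP) up to sum-of-squares (SoS) relaxations of nearly exponential size. These decoders keep the ``definite'' character of DD under noise, since a dual solution proves that their output is optimal. More generally, we find the threshold of the SoS hierarchy under Bernoulli designs for every binary channel.

\subsection{Noisy Group Testing}

We use the notation of \cite{SJ}. The defective set $S$ is a uniformly random $k$-subset of $\{1,\dots,p\}$, where $k\asymp p^\theta$ is known and $\theta\in(0,1)$. There are $n$ tests. Under \emph{Bernoulli testing} with a fixed parameter $\nu>0$, each item joins each test independently with probability $\nu/k$. We identify a test $t$ with its pool. The noiseless outcome $\one\{t\cap S\ne\emptyset\}$ is passed, independently for each test, through a known channel $P(y|u)$ with
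\[
P(1|0)=\rho_{01},\qquad P(0|1)=\rho_{10},\qquad \rho_{01}+\rho_{10}<1 .
\]
The \emph{Z-channel} has $(\rho_{01},\rho_{10})=(0,\rho)$, the \emph{reverse Z-channel} (RZ) has $(\rho,0)$, and the \emph{symmetric channel} has $(\rho,\rho)$. Throughout, $\frac1n\log_2\binom pk$ converges to a \emph{rate} $R\in(0,\infty)$, so that
\begin{equation}\label{eq:n}
\frac nk\sim\frac{\log(p/k)}{R\log2}.
\end{equation}
Logarithms are natural unless marked, and ``w.h.p.''\ means with probability tending to one as $p\to\infty$.

\subsection{Convex Relaxations}

For $x\in\{0,1\}^p$, let $U_t(x)=\prod_{j\in t}(1-x_j)$ indicate that $x$ leaves test $t$ \emph{uncovered}. ML decoding minimizes
\begin{equation}\label{eq:cost}
\cost(x)=c_+\sum_{t\text{ positive}}U_t+c_-\sum_{t\text{ negative}}(1-U_t),\qquad
c_+=\log\frac{1-\rho_{10}}{\rho_{01}},\quad c_-=\log\frac{1-\rho_{01}}{\rho_{10}},
\end{equation}
subject to $\sum_jx_j=k$. An infinite coefficient acts as a hard constraint, with $0\cdot\infty=0$.

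\begin{defn}
We consider the following relaxations of \eqref{eq:cost}.
\begin{enumerate}
\item The \emph{LP} minimizes $c_+\sum_{t\text{ positive}}(1-\sum_{j\in t}x_j)^++c_-\sum_{t\text{ negative}}\max_{j\in t}x_j$ over $x\in[0,1]^p$ with $\sum_jx_j=k$.
\item Let $\Qc_d$ be the space of functions on $\{0,1\}^p$ spanned by products of at most $d$ of $x_1,\dots,x_p,U_1,\dots,U_n$. A \emph{level-$d$ solution} is a linear functional $\pE$ on $\Qc_{2d}$ with $\pE[1]=1$ and
\begin{equation}\label{eq:sos}
\pE[f^2]\ge0,\qquad \pE\Big[\Big(U_t+\sum_{j\in t}x_j-1\Big)f^2\Big]\ge0,\qquad \pE\Big[\Big(\sum_jx_j-k\Big)f\Big]=0
\end{equation}
for all $t$, and for all $f$ in $\Qc_d$, $\Qc_{d-1}$ and $\Qc_{2d-1}$ respectively. The \emph{level-$d$ SoS relaxation} minimizes \eqref{eq:cost} with each $U_t$ replaced by $\pE[U_t]$.
\end{enumerate}
\end{defn}

Level $d$ is a semidefinite program of size $p^{O(d)}$, and level $1$ is at least as strong as the LP. Write
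\[
z_j=|x_j-\one\{j\in S\}|,\qquad H=\sum_jz_j .
\]
Then $\pE[H]$ is the $\ell_1$ distance from $(\pE[x_j])_j$ to the true indicator vector $\one_S$. We call a relaxation \emph{exact} if this distance is zero for every optimal solution.

\subsection{Related Work}

Noisy versions of DD were analyzed in \cite{SJ,GJLR}. Information-theoretic thresholds were later found for Bernoulli and near-constant weight designs under symmetric noise \cite{CS}, and for constant column designs under binary noise, where spatial coupling attains the threshold efficiently \cite{CO24}. The results closest to ours are as follows.
\begin{itemize}
\item LP decoders were proposed in \cite{MM}, and shown to have positive rate in \cite{CJSA}. Aldridge \cite{Ald} showed that without noise, the LP has at least the rate of DD. These works give no converse specific to the LP.
\item Lower bounds against low-degree polynomials for a noiseless detection problem were proved in \cite{CO22}. Ghazi and Lee \cite{GL} proved SoS lower bounds for decoding random LDPC codes, which bound the order of the correctable fraction of errors.
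\item Our converse builds on the SoS lower bounds for pairwise independent constraints in \cite{BCK,KMOW}; see also \cite{CDX}. We take from \cite{BCK,KMOW} the use of closed sets and of local orthogonalization. Those bounds do not apply directly here, because covering a test without waste forces its items to be negatively correlated. We obtain such correlations by adding items in layers, in the manner of the R\"odl nibble \cite{Rodl}. A different approach to correlated constraints, for independent sets at constant level, appears in \cite{KPX}.
\end{itemize}
Further tools are credited where they are used.

\section{Summary of Main Results}

\subsection{Highlights}

All of the following statements concern Bernoulli testing.
\begin{itemize}
\item For every binary channel and every $\nu$, there is one rate $R^*$ below which a constant level recovers $S$ approximately, and above which level $k^{1-\epsilon}$ does not (Theorem \ref{thm:approx}). Theorem \ref{thm:exact} gives the threshold for exact recovery at levels $k^{1-\Omega(1)}$.
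\item For the RZ channel and every $\theta$, the achievable rate of \cite{SJ} is the best rate for exact recovery over all $\nu$ and all levels up to $k^{1-\epsilon}$ (Corollary \ref{cor:RZ}).
\item For the Z-channel with $\theta\le\frac12$, this best rate is $\frac{1-\rho}{e^2\log2}$ (Corollary \ref{cor:Z}). Hence an arbitrarily small constant probability of false negatives lowers it from about $0.531$ to about $0.195$ bits per test.
\item For symmetric noise, the best rate is zero when $\rho\ge\frac13$. When $0<\rho<\frac13$, there are designs on which the LP fails at every rate, while a constant level recovers $S$ approximately at a positive rate (Corollary \ref{cor:two}).
\end{itemize}

\subsection{Preliminaries}

\textbf{Notation.} Let $D_\gamma(s)=s\log\frac s\gamma-s+\gamma$ and $D^+_\gamma(s)=D_\gamma(\max\{s,\gamma\})$. By the Chernoff bound, a binomial variable with mean $\gamma$ takes the value $s$, or a value beyond $s$ on the same side of $\gamma$, with probability at most $e^{-D_\gamma(s)}$. In particular, w.h.p.\ every item lies in $O(\log k)$ tests, and every test contains at most $\log k$ defectives. The fractions of tests that contain $r$ defectives and are positive, or negative, converge in probability to $w_r$ and $v_r$, where
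\[
w_0=\rho_{01}e^{-\nu},\qquad w_r=(1-\rho_{10})\frac{e^{-\nu}\nu^r}{r!},\qquad v_r=\rho_{10}\frac{e^{-\nu}\nu^r}{r!}\qquad(r\ge1).
\]
We write $\Tc_r$ for the set of positive tests with $r$ defectives, and $\mu=\nu e^{-\nu}n/k$.

\textbf{Pairwise independent bits.} Let $m_r(\delta)$ and $M_r(\delta)$ be the smallest and largest possible probabilities that $r$ pairwise independent $\mathrm{Bernoulli}(\delta)$ variables all equal $1$. We use three facts.
\begin{enumerate}
\item[(F1)] We have $m_r=M_r=\delta^r$ for $r\le2$, and $M_r\le\delta^2$ for $r\ge2$.
\item[(F2)] By symmetrization, $m_r$ and $M_r$ are the extremes of $\PP[N=r]$ over laws on $\{0,\dots,r\}$ with $\EE[N]=r\delta$ and $\EE[N(N-1)]=r(r-1)\delta^2$. As values of linear programs, these extremes are Lipschitz functions of the two moments, wherever the moments are feasible.
\item[(F3)] If $(r-1)(1-\delta)\ge1$, then $m_r(\delta)=0$. Indeed, among laws with mean $r\delta$, the law on $\{0,r-1\}$ has $\EE[N(N-1)]\ge r(r-1)\delta^2$, and the law on the integers nearest to $r\delta$ satisfies the reverse inequality. A mixture of the two has the required moments.
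\end{enumerate}

\subsection{General Binary Noise}

Set $b=c_-/c_+$ if $\rho_{01}\rho_{10}>0$, and $b=0$ otherwise. Set $I_0=(1-\rho_{01})\nu e^{-\nu}$ if $\rho_{10}=0$, and $I_0=0$ otherwise. For $\delta\in(0,1]$ and a non-negative sequence $a=(a_r)_{r\ge0}$, with $a_0=\nu$ if $w_0=0$, define
\begin{align}
\Phi(\delta,a)&=\sum_{r\ge0}w_r\big(m_r(\delta)-\delta a_r\big)^+-w_0-b\sum_{r\ge1}v_rM_r(\delta),\label{eq:Phi}\\
I(a)&=I_0+\sum_{r\ge0}w_rD_\nu(a_r).
\end{align}
With $\Psi(\lambda)=1-\sum_yP(y|1)^\lambda P(y|0)^{1-\lambda}$, our two rates are
\begin{align}
R^*&=\frac1{\log2}\inf\big\{I(a):\ \Phi(\delta,a)\le0\text{ for some }\delta\in(0,1]\big\},\label{eq:Rstar}\\
\Rloc&=\frac{(1-\theta)\nu e^{-\nu}}{\log2}\sup_{0<\lambda<1}\frac{\Psi(\lambda)}{1-\lambda(1-\theta)}.\label{eq:Rloc}
\end{align}

\begin{thm}[Approximate recovery]\label{thm:approx}
For any binary channel, any $\theta\in(0,1)$, and Bernoulli testing with any $\nu>0$, we have the following.
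\begin{enumerate}
\item \textbf{[Achievability]} If $R<R^*$, there are constants $d_0$ and $\epsilon>0$ such that w.h.p., every optimal solution at level $d_0$ has $\pE[H]\le k^{1-\epsilon}$.
\item \textbf{[Converse]} If $R>R^*$, there is $c>0$ such that for each $\epsilon>0$, w.h.p.\ every level $d\le k^{1-\epsilon}$ has an optimal solution with $\pE[H]\ge ck$. Unless the channel is noiseless, this holds for all optimal solutions, and the optimal value is at most $\cost(\one_S)-cn$.
\end{enumerate}
\end{thm}
\begin{proof}See Sections \ref{sec:const} and \ref{sec:conv}.\end{proof}

\begin{thm}[Exact recovery]\label{thm:exact}
In the same setting, we have the following.
\begin{enumerate}
\item \textbf{[Achievability]} If $R<\min\{R^*,\Rloc\}$, there is $\epsilon>0$ such that level $\lfloor k^{1-\epsilon}\rfloor$ is exact w.h.p. If in addition $\rho_{01}=0$, or $\rho_{10}=0$ and $\nu\ge1-\rho_{01}$, then the LP is exact w.h.p.
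\item \textbf{[Converse]} If $R>\min\{R^*,\Rloc\}$, then for each $\epsilon>0$, w.h.p.\ no level $d\le k^{1-\epsilon}$ is exact.
\end{enumerate}
\end{thm}
\begin{proof}See Section \ref{sec:exact} and Appendix \ref{app:LP} for the first part. The second follows from Theorem \ref{thm:approx} and Appendix \ref{app:swap}.\end{proof}

\begin{rem}
The formula for $R^*$ describes the following false solution. A fraction $\delta$ of the defectives is removed. The relaxation can verify that the removals within a typical test are pairwise independent, but no more, which accounts for $m_r$ and $M_r$. The removed items are replaced by non-defectives that join each test of $\Tc_r$ with probability $a_r/k$. There are about $pe^{-I(a)n/k}$ of these. Once this number is much larger than $k$, the relaxation cannot rule out that $\delta k$ of them cover the positive tests without overlap while covering almost no negative tests. When $c_+$ is finite, the resulting change in cost is about $c_+n\Phi(\delta,a)$.

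The rate $\Rloc$ is the usual bound from swapping one defective with one non-defective. It appears in other forms in \cite{SJ} for one-sided noise, and in \cite{CS} for symmetric noise.
\end{rem}

We write $\Rsos=\sup_{\nu>0}\min\{R^*,\Rloc\}$ for the best rate of exact recovery. The next three corollaries are proved in Appendix \ref{app:alg}.

\subsection{Reverse Z-Channel and Z-Channel}

\begin{cor}[Reverse Z-channel]\label{cor:RZ}
For the RZ channel with $\rho\in[0,1)$, we have $R^*=\frac{\nu e^{-\nu}}{\log2}\big(1-\rho+D^+_{\nu+\rho}(1)\big)$ and
\[
\Rsos=\frac1{e\log2}\min\Big\{1-\rho,\ (1-\theta)\sup_{0<\lambda<1}\frac{1-\rho^{1-\lambda}}{1-\lambda(1-\theta)}\Big\}.
\]
The LP attains this rate with $\nu=1$. It equals the achievable rate of \cite[Thm.~1]{SJ} for $\rho>0$, and the DD rate $\frac1{e\log2}\min\{1,\frac{1-\theta}\theta\}$ for $\rho=0$.
\end{cor}

\begin{cor}[Z-channel]\label{cor:Z}
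For the Z-channel with $\rho\in(0,1)$, we have $R^*=\frac{(1-\rho)\nu e^{-\nu}}{\log2}D^+_\nu(1)$, which is zero for $\nu\ge1$, and
\[
\Rsos=\frac{1-\rho}{\log2}\times\begin{cases}e^{-2},&\theta\le\frac12,\\[2pt] \frac{1-\theta}\theta\,e^{-1/\theta},&\theta\ge\frac12.\end{cases}
\]
The LP attains this rate.
\end{cor}

\subsection{Comparison of the Channels}

For each $\rho\in(0,1)$ and all sufficiently small $\theta$, the two rates above are $\frac{1-\rho}{e\log2}$ and $\frac{1-\rho}{e^2\log2}$. In fact, the Z rate is the smaller one for every $\theta$. The RZ rate is at least $\frac{(1-\theta)(1-\rho)}{e\log2}$, and the Z rate is below this value because $e^{-2}<\frac1{2e}$ and $\frac1\theta e^{-1/\theta}<\frac1e$. For relaxations, this confirms the ordering suggested in \cite{SJ} for sparse regimes, and reverses the information-theoretic ordering observed there for $\theta$ near one.

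These converses concern relaxations of the likelihood \eqref{eq:cost}, and do not apply to all efficient decoders. For example, under weak Z-channel noise, the noisy DD algorithm of \cite{SJ} exceeds $\Rsos$. There is then a range of rates in which $S$ is easy to find, but no level up to $k^{1-\epsilon}$ proves that it maximizes the likelihood.

\subsection{Two-Sided Noise}

\begin{cor}\label{cor:two}
Suppose that $\rho_{01},\rho_{10}>0$. If $\rho_{01}+(1+b)\rho_{10}\ge1$, then $R^*=0$ for every $\nu$. Otherwise $\Rsos>0$, and there is a value of $\nu$ for which $R^*>0$ although, at every rate $R>0$, w.h.p.\ every LP optimum is at $\ell_1$ distance $\Omega(k)$ from $\one_S$. For symmetric noise, the first case is $\rho\ge\frac13$.
\end{cor}

\section{Achievability Proofs}

We first record some properties of $\Phi$. Let
\[
\Phi_0(a)=w_1(1-a_1)^+-w_0a_0-bv_1 .
\]
Raising any $a_r<\nu$ to $\nu$ increases none of $I$, $\Phi$ and $\Phi_0$. By (F1),
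\begin{align}
\Phi(\delta,a)&\ge\delta\Phi_0(a)-b\delta^2\textstyle\sum_{r\ge2}v_r&&\text{for all $\delta$ and $a$},\label{eq:lo}\\
\Phi(\delta,a)&\le\delta\Phi_0(a)&&\text{if all $a_r\ge\nu$ and $\delta\le\min\{\nu,1/a_0\}$}.\label{eq:up}
\end{align}

Call a solution \emph{admissible} if its cost is finite. Let $\Delta(x)=\cost(x)-\cost(\one_S)$, computed after replacing any infinite coefficient by a sufficiently large constant. For admissible solutions, this replacement does not change the cost, so every optimal solution has $\pE[\Delta]\le0$. If $g$ is a sum of squares from $\Qc_h$, then $f\mapsto\pE[gf]$ is a non-negative multiple of an admissible solution, at the price of $O(h)$ levels and a constant factor in the level. Conditioning on the values of $h$ variables is a special case.

\subsection{Approximate Recovery at a Constant Level}\label{sec:const}

The first part of Theorem \ref{thm:approx} follows from the next lemma.

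\begin{lem}\label{lem:const}
If $R<R^*$, there are constants $d_0$ and $\epsilon>0$ such that w.h.p., every admissible level-$d_0$ solution satisfies $\pE[\Delta]\ge\pE[H]-k^{1-\epsilon}$.
\end{lem}
\begin{proof}
Fix $I'\in(R\log2,R^*\log2)$. We claim that for some $c>0$,
\begin{equation}\label{eq:margin}
\Phi(\delta,a)\ge c\delta\qquad\text{whenever }I(a)\le I'.
\end{equation}
The set $\{I\le I'\}$ is compact in the product topology, and on this set $\Phi/\delta$ extends continuously to $\delta=0$ with value $\Phi_0$. It is positive for $\delta>0$ by \eqref{eq:Rstar}, and hence also for $\delta=0$ by \eqref{eq:up}. This proves the claim. If an infinite $c_+$ has been replaced by a large constant, then \eqref{eq:margin} remains true with $b=c_-/c_+$ and a smaller $c$, since $\sum_rv_rM_r\le\rho_{10}\delta$. We use this value of $b$ below.

Fix a small $\eta>0$, and an integer $r_0$ such that a $\mathrm{Poisson}(\nu)$ variable exceeds $r_0$ with probability at most $\eta$. Then fix $\eta'>0$, small in terms of $\eta$ and $r_0$. The constant $\epsilon$ is chosen last. For an admissible solution, put
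\[
\zeta=\frac1k\sum_{i\in S}z_i,\qquad\delta=\pE[\zeta],\qquad \varsigma=\pE[\zeta^2]-\delta^2 .
\]
The cardinality constraint gives $\sum_{j\notin S}\pE[x_j]=\delta k$ and $\pE[H]=2\delta k$. Since $\pE[U_t]\ge1-\sum_{j\in t}\pE[x_j]$, and $\pE[U_t]\le1-\pE[x_i]$ for $i\in t$, we always have
\begin{equation}\label{eq:crude}
\pE[\Delta]\ge-O(\log k)\,\pE[H].
\end{equation}

\emph{Analysis of non-defective items.} For $j\notin S$, let $a_r(j)$ be $k$ times the fraction of $\Tc_r$ that contains $j$, if $r\le r_0$ and $w_r>0$. Let $a_r(j)=\nu$ for all other $r$. These values are $O(1)$. If $\rho_{10}=0$, discard the items in negative tests, which have $\pE[x_j]=0$. Call a remaining item \emph{exceptional} if $I(a(j))>I'$. Given the defective columns and the outcomes, $a(j)$ has only $(\log k)^{O(1)}$ possible values. So the Chernoff bound shows that $j$ is exceptional with probability at most $e^{-(1-o(1))I'n/k}$. By \eqref{eq:n}, w.h.p.\ there are at most $k^{1-2\epsilon}$ exceptional items.

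Let $\bar a$ be the average of $a(j)$ over the non-exceptional items, with weights $\pE[x_j]$. If these weights all vanish, then $\delta\le k^{-2\epsilon}$, and \eqref{eq:pre} below follows from \eqref{eq:crude}. Otherwise $I(\bar a)\le I'$ by convexity, and
\begin{equation}\label{eq:load}
\frac1{|\Tc_r|}\sum_{t\in\Tc_r}\sum_{j\in t\setminus S}\pE[x_j]\le\delta\bar a_r+O(k^{-2\epsilon})\qquad(r\le r_0,\ w_r>0).
\end{equation}

\emph{Analysis of defective items.} Let $V_t=\prod_{i\in t\cap S}z_i$. Let $\Tc$ be a non-empty class of tests with a given outcome and a given number $r\in\{1,\dots,r_0\}$ of defectives. List the defectives of each test in random order. Given the classes, these lists are independent and uniform, and $|\Tc|=\Theta(k\log k)$.

For each position in the list, w.h.p.\ all but $k^{1-2\epsilon}$ defectives occupy that position in $(1\pm\eta')|\Tc|/k$ tests. Hence the average of $\pE[z_i]$ over that position is $(1\pm\eta')\delta\pm O(k^{-2\epsilon})$.

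For each pair of positions, we obtain a multigraph on $S$ with $|\Tc|$ independent uniform edges. By \cite[Thm.~5.2]{LR}, an Erd\H os--R\'enyi graph on $k$ vertices with expected degree $\Theta(\log k)$ has an adjacency matrix within $O(\sqrt{\log k})$ of its mean in operator norm, with probability at least $1-k^{-2}$. This applies to our multigraph with repeated edges merged: make the number of edges Poisson with mean $|\Tc|$, and note that it equals its mean with probability $\Omega(|\Tc|^{-1/2})$. W.h.p.\ only $(\log k)^{O(1)}$ edges are repeated. Since $(\pE[z_iz_{i'}])$ is positive semidefinite with trace $\delta k$, the average of $\pE[z_iz_{i'}]$ over the edges is $\pE[\zeta^2]\pm o(\delta)\pm O(k^{-2\epsilon})$.

At level at least $r_0$, the solution gives a true distribution to the defectives of each test in $\Tc$. We average these distributions and apply (F2), to get
\begin{equation}\label{eq:V}
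m_r(\delta)-\mathrm{err}\le\frac1{|\Tc|}\sum_{t\in\Tc}\pE[V_t]\le M_r(\delta)+\mathrm{err},\qquad \mathrm{err}=\eta\delta+O(\varsigma+k^{-2\epsilon}).
\end{equation}
For the negative tests with more than $r_0$ defectives, we bound $U_t$ by $z_i$ for the first listed defective $i$. The single-position estimate then bounds their total $\sum_t\pE[U_t]$ by $n(2\eta\delta+O(k^{-2\epsilon}))$.

\emph{Combining the bounds.} The constraints \eqref{eq:sos} give $(\pE[V_t]-\sum_{j\in t\setminus S}\pE[x_j])^+\le\pE[U_t]\le\pE[V_t]$ when $|t\cap S|\le r_0$. We sum over the classes and use \eqref{eq:load} and \eqref{eq:V}. The terms of $\Phi$ with $r>r_0$ are $O(\eta\delta)$ in total, so for small $\eta$, \eqref{eq:margin} gives
\begin{equation}\label{eq:pre}
\frac{\pE[\Delta]}{c_+n}\ge\Phi(\delta,\bar a)-O(\eta\delta)-C(\varsigma+k^{-2\epsilon})\ge\frac c2\delta-C(\varsigma+k^{-2\epsilon}),
\end{equation}
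where $C$ is a constant, and the constant in $O(\eta\delta)$ depends only on $b$.

We remove $\varsigma$ by conditioning, as in \cite{BRS}. Choose $h$ defectives independently and uniformly, and let $\hat\zeta$ be the average of their variables $z_i$. The mean of $\pE[(\zeta-\hat\zeta)^2]$ over this choice is $\pE[\zeta-\zeta^2]/h\le\delta/h$. Thus, after conditioning on the chosen variables, the average value of $\varsigma$ is at most $\delta/h$. Apply \eqref{eq:pre} to each conditioned solution, with $h=\lceil4C/c\rceil$, and average. This gives $\pE[\Delta]\ge c_+n(c\delta/4-Ck^{-2\epsilon})$, which is at least $2\delta k-k^{1-\epsilon}$ for large $p$.
\end{proof}

\subsection{From Approximate to Exact Recovery}\label{sec:exact}

We first show that $S$ is better than every nearby set.

\begin{lem}\label{lem:local}
If $R<\Rloc$ and $\epsilon>0$, then w.h.p.\ $\Delta(x)\ge1$ for every $x\in\{0,1\}^p$ with $\sum_jx_j=k$ and $0<H\le k^{1-\epsilon}$.
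\end{lem}
\begin{proof}
Choose $\lambda\in(0,1)$ and $c>0$ with $\mu\Psi(\lambda)\ge(1-\lambda(1-\theta)+4c)\log p$ for large $p$. Give positive tests the score $c_+$ and negative tests the score $-c_-$. Suppose that $x$ swaps $A\subseteq S$ for $B\subseteq S^c$, with $|A|=|B|=\ell$. Let $\Lambda_1(A)$ be the total score of the tests with $\emptyset\ne t\cap S\subseteq A$. Let $\Lambda_0(B)$ be the total score of the tests that miss $S$ and meet $B$. If $N(A,B)$ tests meet both $A$ and $B$, then
\[
\Delta(x)\ge\Lambda_1(A)-\Lambda_0(B)-c_+N(A,B).
\]
The scores are log-likelihood ratios, the tests are independent, and $\ell=o(k)$. Hence $\EE[e^{-(1-\lambda)\Lambda_1(A)}]$ and $\EE[e^{\lambda\Lambda_0(B)}]$ are both at most $p^{-\ell(1-\lambda(1-\theta)+3c)}$. Here we used the fact that replacing an infinite score by a large constant changes $\Psi(\lambda)$ by an arbitrarily small amount. Markov's inequality gives
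\[
\PP[\Lambda_1(A)\le\ell(1-\theta+c)\log p]\le p^{-\ell(\theta+2c)},\qquad
\PP[\Lambda_0(B)\ge\ell(1-\theta)\log p]\le p^{-\ell(1+3c)} .
\]
Also, $N(A,B)$ is binomial with mean at most $n(\nu\ell/k)^2\le\ell k^{-\epsilon+o(1)}$, so $\PP[N(A,B)\ge C\ell]\le p^{-3\ell}$ for a large constant $C$. We take union bounds over $A$, over $B$, and over pairs $(A,B)$ respectively. W.h.p., every such $x$ then has $\Delta(x)\ge\ell(c\log p-c_+C)\ge1$.
\end{proof}

We now prove the SoS statement in the first part of Theorem \ref{thm:exact}. We split a solution into two parts. The part with large $H$ is handled by Lemma \ref{lem:const}. The part with small $H$ behaves like a true distribution, and is handled by Lemma \ref{lem:local}. This is an approximate form of the decomposition theorem of \cite{KMN}, and the square-root degree arises as in \cite{LPWY}.

\textbf{A cutoff polynomial.} Take $\epsilon$ from Lemma \ref{lem:const}, and set $K=\lceil k^{1-\epsilon}\rceil$, $\kappa=32K+1$, $J=\lfloor\sqrt{k/(2K)}\rfloor$ and $T=\lceil K\log^2p\rceil$. For $h=2k\sin^2\varphi\in[0,2k]$, let
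\[
q(h)=1-\Big(\frac{\sin J\varphi}{J\sin\varphi}\Big)^2=\frac2{J^2}\sum_{i,i'=1}^J\sin^2\big((i-i')\varphi\big),\qquad g(h)=\PP\big[\mathrm{Binomial}(T,q(h))\le T/2\big].
\]
Then $q$ is a polynomial in $h$ of degree less than $J$, with $0\le q\le1$, $q\le J^2h/(6k)\le h/(12K)$, and $1-q\le2k/(J^2h)\le8K/h$. A binomial variable falls on the far side of $T/2$ with probability at most $(4q(1-q))^{T/2}$. So with $\tau=(3/4)^{T/2-1}=p^{-\omega(K)}$,
\begin{equation}\label{eq:g}
1-g(h)\le\tau h\ \text{ on }[0,2K],\qquad g(h)\le\tau\ \text{ on }[32K,2k].
\end{equation}

Let $\pE$ be an admissible solution whose level is a large multiple of $JT=k^{1-\epsilon/2+o(1)}$. By the Markov--Luk\'acs theorem, a polynomial that is non-negative on $[0,2k]$ has the form $hs_1(h)+(2k-h)s_2(h)$, where $s_1$ and $s_2$ are sums of squares of no larger degree. Moreover, $H=\sum_jz_j^2$, and $2k-H=2\sum_{i\in S}x_i^2$ modulo the cardinality constraint. We may therefore treat any such polynomial in $H$ as a sum of squares. Write $\pE_g[f]=\pE[g(H)f]$, and call a quantity \emph{negligible} if its absolute value is at most $p^{-\omega(K)}\pE[H]$.

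\textbf{The part with small $H$.} Write $z^A=\prod_{j\in A}z_j$. Both $\binom H\kappa=\sum_{|A|=\kappa}z^A$ and $(H-\kappa)\binom H\kappa=(\kappa+1)\binom H{\kappa+1}$ are sums of squares. By \eqref{eq:g}, $g(h)(32K-h)+2k\tau\ge0$ on $[0,2k]$. Therefore
\[
\pE\Big[\binom H\kappa\big(g(H)(32K-H)+2k\tau\big)\Big]\ge0,\qquad \pE\Big[\binom H\kappa g(H)(H-\kappa)\Big]\ge0 .
\]
Adding these gives $\pE_g[\binom H\kappa]\le2k\tau\pE[\binom H\kappa]\le2k\tau p^\kappa\pE[H]$. Hence $\pE_g[z^A]$ is negligible for $\kappa\le|A|=O(K)$. A multilinear polynomial in $z$ that vanishes whenever $H<\kappa$ has no monomials of degree below $\kappa$. So we have the following fact:
\begin{itemize}
\item[($*$)] If $f$ is a polynomial in $z$ of degree $O(K)$, has coefficients of size $p^{O(K)}$, and vanishes whenever $H<\kappa$, then $\pE_g[f]$ is negligible.
\end{itemize}

Next we replace $U_t$ by a polynomial. With $N_t=\sum_{j\in t\setminus S}x_j$, let
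\[
U'_t=V_t\sum_{i<\kappa}(-1)^i\binom{N_t}i=U_t+(-1)^{\kappa-1}e_t,\qquad e_t=(V_t-U_t)\binom{N_t-1}{\kappa-1}.
\]
Note that $e_t=0$ when $H<\kappa$. The middle constraint in \eqref{eq:sos}, with $f=e_t$, gives $\pE_g[e_t^2]\le\pE_g[N_te_t^2]$. This is negligible by ($*$), because $N_te_t^2=\kappa V_t\binom{N_t}\kappa\binom{N_t-1}{\kappa-1}$. The same constraint with $f=V_t-U_t$ gives $\pE_g[V_t-U_t]\le\pE_g[N_t]\le\pE[H]$. Since $e_t=(V_t-U_t)e_t$, the Cauchy--Schwarz inequality shows that $\pE_g[e_t]$ is negligible.

Now let $F=\Delta+((c_++c_-)n+1)(\sum_jx_j-k)^2-H/\kappa$. By Lemma \ref{lem:local}, applied with $\epsilon/2$, we have $F\ge0$ whenever $H<\kappa$. Let $f$ be the multilinear polynomial of degree less than $\kappa$ that equals $\sqrt F$ on those points. After each $U_t$ is replaced by $U'_t$, fact ($*$) applies to $F-f^2$. Since $\pE_g[f^2]\ge0$, we conclude that $\pE_g[\Delta]\ge\pE_g[H]/\kappa$, up to a negligible error.

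\textbf{Wrapping up.} Apply Lemma \ref{lem:const} to $\pE-\pE_g$ and add the last bound. Up to a negligible error, this gives
\[
\pE[\Delta]\ge\pE\Big[g(H)\frac H\kappa+(1-g(H))(H-K)\Big]\ge\frac{\pE[H]}{2\kappa}.
\]
The second inequality holds pointwise on $[0,2K]$ by \eqref{eq:g}, and on $[2K,2k]$ because $h-K\ge h/2$ there. An optimal solution has $\pE[\Delta]\le0$, and hence $\pE[H]=0$. \hfill$\square$

\section{Converse Proof}\label{sec:conv}

\subsection{Layered Systems}

Our main tool turns compatible local distributions on a sparse graph into an SoS solution. In this subsection and in Section \ref{sec:lift}, ``items'' and ``tests'' are the two sides of an abstract bipartite graph, and $\partial$ denotes the set of neighbors.

\begin{defn}
A \emph{layered system} consists of a bipartite graph with no isolated items, together with the following data.
\begin{enumerate}
\item Each item $j$ has a variable $x_j\in\{0,1\}$ and a layer $\ell(j)\in\{1,\dots,L\}$.
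\item Each edge $e=(t,j)$ has an \emph{input} $u_e$, which is a function of the variables in $\partial t$ whose layer is below $\ell(j)$.
\item Each item $j$ has a joint law $P_j$ of $x_j$ and $(u_e)_{e\ni j}$, under which the inputs are pairwise independent. We write $P_e$ for the marginal law of $(u_e,x_j)$.
\end{enumerate}
Let $P_t$ be the law on $\{0,1\}^{\partial t}$ obtained by drawing each $x_j$ from $P_e(\cdot\,|u_e)$, layer by layer and with fresh randomness. We require that $u_e$ has the same law under $P_t$ as under $P_j$, and that every value in its range has positive probability.
\end{defn}

For a set $A$ of items, let $x^A=\prod_{j\in A}x_j$, and let $\tau(A)$ be the least number of tests whose neighborhoods cover $A$. Let $\Pc_d$ be the span of $\{x^A:\tau(A)\le d\}$. Thus $\Pc_1$ contains every function of the variables at one test. For a connected graph $C$, let $\cyc(C)=|E(C)|-|V(C)|+1$.

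\begin{thm}\label{thm:lift}
There is an absolute constant $C_0$ with the following property. Consider a layered system with $L$ layers, $n'$ tests, and all degrees at most $Q\ge2$. Suppose that
\begin{equation}\label{eq:sparse}
|E(C)|\ge100L\,\cyc(C)\quad\text{for every connected subgraph $C$ with at most $s$ edges.}
\end{equation}
If $Q\le d\le sQ^{-C_0L}$, there is a linear functional $\pE$ on $\Pc_{2d}$ such that:
\begin{enumerate}
\item $\pE[f^2]\ge0$ for all $f\in\Pc_d$.
\item On functions of the variables at a test $t$, $\pE$ is the expectation under $P_t$. Moreover, $\pE$ vanishes on functions of $(x_j,(u_e)_{e\ni j})$ that vanish on the support of $P_j$.
\item If $Z=\sum_tg_t$, where $g_t$ is a function of the variables at $t$ with $|g_t|\le1$, then
\[
\big|\pE[(Z-\pE[Z])f^2]\big|\le4\sqrt{n's}\;\pE[f^2]\qquad\text{for all }f\in\Pc_{d-1}.
\]
\end{enumerate}
\end{thm}
\begin{proof}See Section \ref{sec:lift}.\end{proof}

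\subsection{Proof of the Converse in Theorem \ref{thm:approx}}

\textbf{Choice of parameters.} Since $R>R^*$, we can choose $\delta\in(0,1)$ and $a$ with $I(a)<R\log2$, with all $a_r\ge\nu$, with $a_r=\nu$ for all large $r$, and with
\begin{equation}\label{eq:strict}
\Phi(\delta,a)<0\ \text{ if }\rho_{01}>0,\qquad\quad m_r(\delta)<\delta a_r\text{ for all }r\ge1\ \text{ if }\rho_{01}=0 .
\end{equation}
To see this when $\rho_{01}>0$, start from a pair with $\Phi\le0$. If $\Phi=0$, some term of the first sum in \eqref{eq:Phi} is positive, and we increase that $a_r$ slightly. By continuity we may take $\delta<1$, and by (F3) we may reset $a_r=\nu$ for large $r$. When $\rho_{01}=0$, the condition $\Phi\le0$ forces $a_1\ge1$. We increase $a_1$ slightly, set every other $a_r$ to $\nu$, and take $\delta=\frac12\min\{1,\nu\}$.

Fix a small $\eta>0$, and set
\[
L=\lceil(\log\log k)^2\rceil,\quad\sigma=\log^{-7}k,\quad\pi_{\min}=\log^{-2}k,\quad Q=\log^8k,\quad N=\Big\lfloor\frac{(1-\eta)\delta k}{L\sigma}\Big\rfloor,\quad s=k^{1-\epsilon/2}.
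\]

\textbf{Step 1: Selecting non-defectives.} Condition on the defective columns and the outcomes. Let $P_0$ be the law of a non-defective column. Let $P_1$ be the product law that includes each test of $\Tc_r$ with probability $a_r/k$, and each negative test with probability $\nu/k$, or $0$ if $\rho_{10}=0$. Under $P_1$, the variable $\log(dP_1/dP_0)$ has mean $(I(a)+o(1))n/k$ and variance $O(\log k)$. So for a small $c'>0$, the event $\{dP_1/dP_0\le(p/k)^{1-c'}\}$ has $P_1$-probability $1-o(1)$, even given that the column includes any one specified test.

Accept each non-defective column in this event with probability $(k/p)^{1-c'}dP_1/dP_0$. W.h.p.\ $k^{1+\Omega(1)}$ columns are accepted. They are independent, with law $P_1$ conditioned on the event. From them, form $L$ \emph{batches} and two \emph{reserves}, each of size $N$. We set $x_j=0$ for all other non-defectives. W.h.p., each test of $\Tc_r$ contains $(1+o(1))Na_r/k$ items of each batch and each reserve, uniformly over tests. Also, every test contains $o(Q)$ of the items that remain.

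\textbf{Step 2: Removing dense subgraphs.} Let $G_0$ be the incidence graph between the tests and the items of $S$ and the batches. It has $n_0=k(\log k)^{O(1)}$ vertices, and any $h$ given edges are present with probability at most $(C/k)^h$, for a constant $C\ge1$. We count connected subgraphs with $v$ vertices and $\cyc=i\ge1$ by choosing a spanning tree and $i$ more edges. Their expected number is at most
\[
\frac{n_0^v}{v!}\,v^{v-2}\,\frac{v^{2i}}{i!}\Big(\frac Ck\Big)^{v-1+i}\le k\Big(\frac{eCn_0}k\Big)^v\Big(\frac{eCv^2}{ik}\Big)^i .
\]
A subgraph that violates \eqref{eq:sparse} for $L+2$ layers has $v\le\min\{s,100(L+2)i\}$, and the bound is then $k\cdot k^{-(\epsilon/2-o(1))i}$. Summing over $v$ and $i$, w.h.p.\ there are at most $k^{1-\epsilon/3}$ violating subgraphs. We \emph{delete} one test from each.

\textbf{Step 3: Building the system.} The system has $L+2$ layers, and includes some auxiliary items and tests. Any input not specified below is constant.
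\begin{itemize}
\item Layer $1$ contains the defectives, with $x_i\sim\mathrm{Bernoulli}(1-\delta)$. For each negative test, it also contains a \emph{gate}, which is an auxiliary item adjacent only to that test, with law $\mathrm{Bernoulli}(\pi_{\min})$.
\item For each test $t$ with $r\ge1$ defectives, layer $2$ contains an auxiliary item adjacent to $t$, whose variable we call $V'_t$. Each edge from a defective $i$ to $t$ is replaced by an auxiliary test joining $i$ to this item, and supplying it with the input $1-x_i$. These $r$ inputs are given a pairwise independent law, and $V'_t$ is their product. We choose the law so that $V'_t$ has mean $m_r(\delta)$ if $t$ is positive, and $M_r(\delta)$ if $t$ is negative. For $r=0$, put $V'_t=1$.
\item The batches form layers $3,\dots,L+2$. An edge from a batch item to a negative test has the gate variable as its input.
\item At a positive test $t$, we go through the batches in order. Let $u=V'_t\prod_j(1-x_j)$, where $j$ ranges over the neighbors of $t$ kept from earlier batches, and let $\pi=P_t[u=1]$. If $\pi>\pi_{\min}$, we keep the edges from the current batch to $t$, and give each the input $u$. Otherwise we drop them.
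\end{itemize}
Finally, we attach a private test to each defective and each batch item. Contracting the auxiliary edges, which form a forest, gives a subgraph of what remains of $G_0$. Hence \eqref{eq:sparse} holds.

It remains to give the law $P_j$ of a batch item, whose inputs must have prescribed means $\pi_e\ge\pi_{\min}$. With probability $\sigma$, let $x_j$ and all its inputs equal $1$. Otherwise let $x_j=0$, and draw the inputs from the density
\[
1-\sigma\sum_{e<e'}\Big(\frac{u_e}{\pi'_e}-1\Big)\Big(\frac{u_{e'}}{\pi'_{e'}}-1\Big),\qquad\pi'_e=\frac{\pi_e-\sigma}{1-\sigma},
\]
with respect to independent $\mathrm{Bernoulli}(\pi'_e)$ variables. The density is positive because the sum is $O(\log^6k)$. We have $P_j[u_e=0]=(1-\sigma)(1-\pi'_e)=1-\pi_e$ and $P_j[u_e=u_{e'}=0]=(1-\sigma)^2(1-\pi'_e)(1-\pi'_{e'})$. So the inputs have the right means and are pairwise independent.

Theorem \ref{thm:lift} now gives a functional $\pE$ with $d=k^{1-\epsilon/2-o(1)}$. It respects every pointwise inequality between functions of $(\log k)^{O(1)}$ variables, since the difference is the square of such a function. In particular, $\pE[|V_t-V'_t|]=0$ allows us to interchange $V_t$ and $V'_t$.

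\textbf{Step 4: Covering the positive tests.} At a test $t\in\Tc_r$, each batch that is kept contains at least $\omega/\sigma$ neighbors, where $\omega=(1-o(1))(1-\eta)\delta a_r/L$. Given $u=1$, these neighbors are selected independently with probability $\sigma/\pi$. So the batch changes $\pi$ to at most
\[
\pi e^{-\omega/\pi}\le\pi-\frac{\pi\omega}{\pi+\omega}.
\]
While $\pi\ge\sqrt L\,\omega$, each batch lowers $\pi$ by at least $(1-L^{-1/2})\omega$. After that, each batch lowers $\pi$ by at least $\min\{\omega,\pi\}/2$, so $O(\sqrt L)$ more batches bring it to at most $\pi_{\min}$. Let $u_t$ be the value of $u$ after the last batch. Then $U_t\le u_t$ when $V_t=V_t'$, and
\begin{equation}\label{eq:cover}
\pE[u_t]\le\max\big\{\pi_{\min},\ m_r(\delta)-(1-2\eta)\delta a_r\big\}.
\end{equation}

If $\rho_{01}=0$, the positive tests must be covered with certainty. In this case, for small $\eta$, the right side of \eqref{eq:cover} is $\pi_{\min}$ by \eqref{eq:strict} and (F3). Each positive test contains more than $\log^2k$ items of the first reserve, and each item lies in $O(\log k)$ tests. By Hall's theorem, we can assign to each positive test its own item from that reserve. We set the variable of this item to $u_t$, or to $1$ if $t$ was deleted. Then $\pE[U_t]=0$ for every positive test, and these items have total weight at most $n\pi_{\min}+k^{1-\epsilon/3}=o(k)$. All unused items of the first reserve are set to zero.

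\textbf{Step 5: The cardinality constraint.} Global constraints are a known difficulty in SoS lower bounds \cite{KOS}. Let $Z$ be the sum of the variables of all non-auxiliary items assigned so far. Then $\pE[Z]=k-\eta\delta k+o(k)$. Equip $\Pc_{d-1}$, modulo its null vectors, with the inner product $\pE[fg]$. By part 3 of Theorem \ref{thm:lift}, the form $\pE[Zfg]$ defines a symmetric operator $\widehat Z$ on this space, and its eigenvalues are all $k-\eta\delta k+o(k)$.

Let $y_1,\dots,y_N$ be the variables of the second reserve. For real $\xi$, Grigoriev's functional \cite{Gri} on multilinear polynomials is defined by
\[
K_\xi(y^B)=\prod_{i=0}^{|B|-1}\frac{\xi-i}{N-i}.
\]
It satisfies $K_\xi((\sum_iy_i-\xi)y^B)=0$ for $|B|<N$. It also satisfies $K_\xi(f^2)\ge0$ whenever $\deg f\le h\le\xi\le N-h$; see \cite{Gri} or \cite[Thm.~2.4]{LPWY}. We extend $\pE$ by
\[
\pE[f(x)\,y^B]=\pE\big[f(x)\,K_{k-Z}(y^B)\big].
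\]
The constraint $Z+\sum_iy_i=k$ then holds. To check positivity, let $h=\lfloor(d-1)/3\rfloor$, and let $f=\sum_{|B|\le h}f_By^B$ with $f_B\in\Pc_h$. We have $Z^if_B=\widehat Z^if_B$ for $i\le2h$. So if $\Pi_\lambda$ are the spectral projections of $\widehat Z$,
\[
\pE[f^2]=\sum_\lambda\sum_{B,B'}K_{k-\lambda}(y^{B\cup B'})\,\langle\Pi_\lambda f_B,\Pi_\lambda f_{B'}\rangle\ge0 .
\]
Every function of one original pool depends on at most $Q$ variables, each of which is some $y_i$ or lies in $\Pc_1$. This includes $U_t$ and the square root of $U_t+\sum_{j\in t}x_j-1$. We thus have a solution of \eqref{eq:sos} at level $\lfloor h/Q\rfloor\ge k^{1-\epsilon}$.

\textbf{Wrapping up.} If $\rho_{10}=0$, no item with a non-zero variable lies in a negative test. Otherwise, a batch item can cover a non-deleted negative test only when the gate equals $1$. So if that test has $r$ defectives,
\[
\pE[1-U_t]\le1-M_r(\delta)+\pi_{\min}+\sum_{j\in t\text{ in a reserve}}\pE[x_j].
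\]
The reserves have total weight $\eta\delta k+o(k)$, so the last term sums to $O(\eta n)$ over all $t$. The deleted tests contribute $o(n)$. Together with \eqref{eq:cover}, this shows that the cost of our solution, minus $\cost(\one_S)$, is at most
\[
\begin{cases}
c_+n\,\Phi(\delta,(1-2\eta)a)+O(\eta n),&\rho_{01}>0,\\
-c_-v_1\delta n+O(\eta n),&\rho_{01}=0<\rho_{10}.
\end{cases}
\]
For small $\eta$, both are $-\Omega(n)$. By \eqref{eq:crude}, every optimal solution then has $\pE[H]=\Omega(k)$. In the noiseless case, our solution has cost zero, so it is optimal, and it has $\pE[H]=2\delta k$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lift} (Layered Systems)}\label{sec:lift}

A \emph{parent} of an item is an item of a lower layer that shares a test with it. A set of items is \emph{ancestral} if it contains the parents of all its members. For an ancestral set $W$, define the weight
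\[
\omega_W(x_W)=\prod_{j\in W}\kappa_j(x),\qquad\kappa_j(x)=\frac{P_j\big(x_j,(u_e(x))_{e\ni j}\big)}{\prod_{e\ni j}P_e(u_e(x))}\ge0 .
\]
We will show that these weights are consistent probability distributions on suitable sets, and that conditioning on such a set makes monomials simpler.

\subsection{Closed Sets}

Given $W$ and a connected subgraph $C$, let $\alpha(C)$ be the number of tests of $C$ in $\partial W$, and let $\gamma(C)=\cyc(C)+(\alpha(C)-1)^+$. An ancestral set $W$ is \emph{closed} if $|E(C)|\ge40L\gamma(C)$ for every connected $C$ that has at most $s/(10L)$ edges and no item in $W$. The empty set is closed by \eqref{eq:sparse}.

\begin{lem}\label{lem:closure}
Every set $A$ of at most $s/(176L)$ items lies in a closed set of size at most $89LQ^{2L}|A|$.
\end{lem}
\begin{proof}
We grow a subgraph $K$, starting with vertex set $A$ and no edges. Let $W$ be the smallest ancestral set containing the items of $K$. If $W$ is not closed, take a violating subgraph $C$. By \eqref{eq:sparse} we have $\alpha(C)\ge2$, so $\gamma(C)\ge1$ and $\alpha(C)\le2\gamma(C)$.

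Join each test of $C$ in $\partial W$ to $K$ by a path of at most $2L$ edges whose items lie in $W$. Adding these paths does not decrease $|E(K)|-|V(K)|$. Then add $C$. All its edges are new, and exactly $\alpha(C)$ of its vertices are old, so $|E(K)|-|V(K)|$ increases by $\gamma(C)$. The whole step adds at most $44L\gamma(C)$ edges, and also at most $s/2$ edges.

Let $\Gamma$ be the sum of $\gamma(C)$ over the steps so far. As long as $|E(K)|\le s$, applying \eqref{eq:sparse} to each component gives
\[
\Gamma-|A|\le|E(K)|-|V(K)|\le\frac{44L\Gamma}{100L}.
\]
Hence $\Gamma\le2|A|$ and $|E(K)|\le88L|A|\le s/2$, and by induction this holds after every step. So the process stops. At that point $K$ has at most $89L|A|$ items, and each contributes at most $Q^{2L}$ items to $W$.
\end{proof}

Call a set \emph{small} if it has at most $s/(400LQ)$ items. Every closed set that we construct below comes from $O(dQ)$ items by at most two applications of Lemma \ref{lem:closure}, and so is small if $C_0$ is large.

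\subsection{Expansion of Conditional Expectations}

Let $W$ be closed, let $W'\supseteq W$ be ancestral with $Q|W'|\le s/(10L)$, and let $F=W'\setminus W$. For a function $f$ of $x_{W'}$, define
\[
\Ts f(x_W)=\sum_{x_F}f(x)\prod_{j\in F}\kappa_j(x).
\]
Suppose that $f=\prod_{t\in T_f}f_t$, where $f_t$ depends only on $\partial t\cap W'$, and put $f_t=1$ for all other tests.

Independently for each test $t$, generate private copies of the variables in $\partial t\cap F$ by the rule that defines $P_t$, holding $x_W$ fixed. This is possible because $W'$ is ancestral. Let $\EE_t$ denote the resulting expectation, and let $\xi_e$ be the pair formed by the input and the copy at the edge $e$. Let $\psi_j$ be the density, with respect to $\bigotimes_{e\ni j}P_e$, of the law of $((u_e,x_j))_{e\ni j}$ under $P_j$. This density vanishes unless all copies of $x_j$ agree, and when they agree, $\psi_j\prod_{e\ni j}P_e(x_j|u_e)=\kappa_j$. Therefore $\Ts f$ is the expectation of $\prod_tf_t\prod_{j\in F}\psi_j((\xi_e)_{e\ni j})$.

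Choose an orthonormal basis of $L^2(P_e)$ that consists of the constant $1$, some mean-zero functions of $u_e$ (\emph{input type}), and some functions with mean zero given $u_e$ (\emph{output type}). Expand each $\psi_j$ in the product basis. This writes $\Ts f$ as a sum, over choices of one basis function $\chi_e$ for each edge at $F$, of the terms
\begin{equation}\label{eq:term}
\prod_{j\in F}\EE_{P_j}\Big[\prod_{e\ni j}\chi_e\Big]\ \prod_t\phi_t,\qquad\phi_t=\EE_t\Big[f_t\prod_{e\ni t}\chi_e\Big].
\end{equation}
Here $\phi_t$ is a function of the variables in $\partial t\cap W$. If $t\notin\partial W$, then $\phi_t$ is a constant, and $\EE_t$ is the expectation under $P_t$.

The \emph{diagram} of a term is the subgraph formed by the edges with $\chi_e\ne1$. Direct an input-type edge $(t,j)$ toward $j$, and give it height $2\ell(j)-1$. Direct an output-type edge toward $t$, and give it height $2\ell(j)$. Call the tests in $\partial W\cup T_f$ \emph{marked}, and all other vertices unmarked. For a component $C$ of the diagram, let $\beta(C)$ be the number of its tests in $T_f$.

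\begin{lem}\label{lem:diagram}
In a non-zero term, every component $C$ of the diagram either has $\beta\ge\alpha+2$, or is a tree with $\alpha=1$, $\beta\in\{1,2\}$ and at most $12L$ edges. If $\alpha=\beta=1$, then $C$ is a directed path with increasing heights, from a test in $\partial W\setminus T_f$ to a test in $T_f\setminus\partial W$.
\end{lem}
\begin{proof}
No unmarked vertex has degree one, since each $\chi_e\ne1$ has mean zero. We claim that at an unmarked vertex of degree two, if one edge points in, then the other points out and is higher. At an item, this holds because two input-type functions are independent under $P_j$. At a test, an output-type function on $(t,j)$ has mean zero given all other variables of layer at most $\ell(j)$. So the other edge must belong to a higher layer. By the same argument, that edge cannot be of output type. This proves the claim.

It follows that a path whose interior vertices are unmarked and of degree two consists of at most two directed paths, each with increasing heights. It therefore has at most $4L$ edges. It also follows that no cycle consists only of such vertices.

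Suppress the unmarked vertices of degree two in $C$. The resulting multigraph has $v_1\le\alpha+\beta$ marked vertices, $v_2$ other vertices of degree at least three, and $v_1+v_2+\cyc-1$ edges. Counting degrees gives $v_2\le v_1+2\,\cyc-2$, and hence
\begin{equation}\label{eq:size}
|E(C)|\le4L(2\alpha+2\beta+3\,\cyc-3)\le4L(2\beta+3\gamma-1).
\end{equation}
If $\gamma\ge1$, then since $W$ is closed, \eqref{eq:size} gives $2\beta\ge7\gamma+1$. Hence $\beta\ge\gamma+3\ge\alpha+2$. If $\gamma=0$, then $C$ is a tree with $\alpha\le1$, and it has at least two leaves, all marked. So either $\beta\ge\alpha+2$, or $\alpha=1$ and $\beta\in\{1,2\}$. In the latter case, \eqref{eq:size} gives $|E(C)|\le12L$.

If $\alpha=\beta=1$, the two marked tests are the only leaves, so $C$ is a path between them. At the end $t'\in\partial W$ we have $\phi_{t'}=\EE_{t'}[\chi_e]$, which vanishes if $\chi_e$ is of output type. So the first edge points away from $t'$, and the claim determines the remaining edges.
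\end{proof}

\textbf{Definition of $\pE$.} Taking $f=1$ and $T_f=\emptyset$, Lemma \ref{lem:diagram} leaves only the empty diagram, so $\Ts1=1$. Thus $\omega_{W'}$ has marginal $\omega_W$. The case $W=\emptyset$ shows that these weights are probability distributions. For a function supported on a small closed set $W$, we define $\pE$ as its expectation under $\omega_W$. Two choices of $W$ give the same value, as we see by taking $W'$ to be their union. By Lemma \ref{lem:closure} and linearity, this defines $\pE$ on $\Pc_{2d}$. The support statement in part 2 follows from the form of $\kappa_j$. When $W'$ is also closed and small, we have
\begin{equation}\label{eq:tower}
\pE[gf]=\pE[g\,\Ts f]\qquad\text{for all $g$ supported on $W$}.
\end{equation}

Define the \emph{rank} of a set $A$ to be $(\tau(A),n_L,\dots,n_1)$, where $n_\ell$ is the number of its items in layer $\ell$. Ranks are ordered lexicographically. Call a test \emph{far} from $W$ if its distance to $\partial W$ exceeds $12L$.

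\begin{lem}\label{lem:rank}
Let $A\subseteq W'$.
\begin{enumerate}
\item If $A\not\subseteq W$, then $\Ts x^A$ is a combination of monomials $x^B$, with $B\subseteq W$ of lower rank than $A$.
\item Let $t_0$ be far from $W$, with $\partial t_0\subseteq W'$. If $g$ is a function of the variables at $t_0$ with mean zero under $P_{t_0}$, then $\Ts(gx^A)$ is a combination of monomials $x^B$ with $B\subseteq W$ and $\tau(B)<\tau(A)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $T_A$ be a cover of $A$ by $\tau(A)$ tests, and partition $A$ into sets $A_t\subseteq\partial t$ for $t\in T_A$. A term \eqref{eq:term} depends only on the variables at those tests of $\partial W$ that lie in the diagram or in $T_f$. The number of such tests is
\begin{equation}\label{eq:count}
|T_f|-\sum_C\big(\beta(C)-\alpha(C)\big)-\#\{t\in T_f\setminus\partial W\text{ outside the diagram}\},
\end{equation}
and $\beta(C)\ge\alpha(C)$ for every component, by Lemma \ref{lem:diagram}.

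For part 1, take $T_f=T_A$ and $f_t=x^{A_t}$. If \eqref{eq:count} is less than $\tau(A)$, we are done. Otherwise, every component is a path as in Lemma \ref{lem:diagram}, and every test of $T_A$ outside the diagram lies in $\partial W$. Let $\ell^*$ be the highest layer in $A\setminus W$. For a test $t\in T_A$ outside the diagram, $\phi_t=x^{A_t\cap W}\EE_t[x^{A_t\setminus W}]$, and the last factor depends only on layers below $\ell^*$.

Now consider a path with first edge $(t',j')$ and last edge $(t,j)$. The last edge is of output type, so $\phi_t\ne0$ forces $A_t$ to contain an item of layer at least $\ell(j)$. Since $A_t\cap W=\emptyset$, we get $\ell(j')\le\ell(j)\le\ell^*$. So $\phi_{t'}$ also depends only on layers below $\ell^*$. Thus every monomial $x^B$ of the term has $\tau(B)\le\tau(A)$, and its items of layer at least $\ell^*$ all lie in $A\cap W$. Its rank is therefore lower than that of $A$.

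For part 2, take $T_f=T_A\cup\{t_0\}$. If $t_0$ lies in the diagram, its component has $\beta\ge\alpha+2$ because $t_0$ is far, and so \eqref{eq:count} is less than $\tau(A)$. If $t_0$ is outside the diagram and in $T_A$, then \eqref{eq:count} is again less than $\tau(A)$. In the remaining case, $\phi_{t_0}=\EE_{P_{t_0}}[g]=0$.
\end{proof}

Taking $W=A=\emptyset$ in the second part gives $\pE[g]=0$. This completes the proof of part 2 of the theorem.

\subsection{Positivity and Concentration}

\textbf{Proof of part 1.} For each rank with $\tau\le d$, divide the sets of that rank into \emph{blocks} as follows. Take an unassigned set, and a closed set $W$ containing it from Lemma \ref{lem:closure}. The next block consists of all unassigned sets of this rank that lie in $W$. For each $A$ in the block, obtain $\tilde x^A$ by subtracting from $x^A$ its projection in $L^2(\omega_W)$ onto the span of the lower-rank monomials supported on $W$.

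By \eqref{eq:tower} and Lemma \ref{lem:rank}, we have $\pE[\tilde x^Ax^B]=0$ for every $B$ of lower rank, and for every $B\not\subseteq W$ of the same rank. The latter sets include all members of later blocks of this rank. Since $\tilde x^B-x^B$ contains only monomials of lower rank, different blocks are orthogonal under $\pE$.

The functions $\tilde x^A$ span $\Pc_d$. So any $f\in\Pc_d$ is an orthogonal sum $\sum_if_i$ over the blocks, where $f_i$ is supported on the closed set $W_i$ of block $i$. Each $\pE[f_i^2]$ is a true expectation, so $\pE[f^2]\ge0$.

\textbf{Proof of part 3.} Write $\|f\|^2=\pE[f^2]$ and $\bar g_t=g_t-\pE[g_t]$. Let $f\in\Pc_{d-1}$, and let $f^t$ be the sum of those $f_i$ for which $t$ is not far from $W_i$.

Suppose that $t$ is far from both $W_i$ and $W_{i'}$, and that the value of $\tau$ in block $i$ is at least that in block $i'$. Condition $\bar g_tf_{i'}$ on $W_i$. By the second part of Lemma \ref{lem:rank}, the result is orthogonal to $f_i$. Hence $\pE[\bar g_t(f-f^t)^2]=0$, and the Cauchy--Schwarz inequality gives
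\[
\big|\pE[\bar g_tf^2]\big|=\big|\pE[\bar g_tf^t(2f-f^t)]\big|\le\|\bar g_tf^t\|\,\|2f-f^t\|\le4\|f^t\|\,\|f\|.
\]
Here we used the fact that $4-\bar g_t^2$ is the square of a function in $\Pc_1$. For each $i$, at most $|W_i|Q^{12L+2}\le s$ tests are not far from $W_i$. So $\sum_t\|f^t\|^2\le s\|f\|^2$, and $\sum_t\|f^t\|\le\sqrt{n's}\,\|f\|$. Summing over $t$ completes the proof. \hfill$\square$

\section{Conclusion}

We have found the rate of SoS decoding under Bernoulli testing for every binary channel. For approximate recovery, nothing is gained between a constant level and level $k^{1-\epsilon}$. For exact recovery under one-sided noise, the LP already attains the best rate. Under two-sided noise, our proof of exact recovery needs a level that is a power of $k$, and the threshold for exact recovery at constant levels remains open. It would also be interesting to know how much can be gained by relaxing an objective other than the likelihood.

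\appendices

\section{Failure Above $\Rloc$}\label{app:swap}

We follow the swapping argument of \cite{SJ}. Let $\hat\mu=\lim\mu/\log p$. For $u\in\{0,1\}$, let $J_u(\beta)=\sum_yD_{P(y|u)}(\beta_y)$, with $D_0(0)=0$. Here $\beta$ ranges over the vectors in $[0,1]^2$ that have $\beta_y=0$ whenever $P(y|0)P(y|1)=0$. Direct minimization gives
\begin{equation}\label{eq:minimax}
\min_\beta\big(\lambda J_1(\beta)+(1-\lambda)J_0(\beta)\big)=\Psi(\lambda),
\end{equation}
where $\Psi$ is extended continuously to $[0,1]$. If $R>\Rloc$, then $\hat\mu\Psi(\lambda)<\lambda\theta+1-\lambda$ on $[0,1]$. By the minimax theorem, some $\beta$ satisfies both $\hat\mu J_1(\beta)<\theta$ and $\hat\mu J_0(\beta)<1$.

Say that an item \emph{matches} if, for each outcome $y$, it lies in exactly $\lfloor\beta_y\mu\rfloor$ tests that have outcome $y$ and contain no other defective. As in \cite{CS}, consider $k^{1-\eta}$ of the defectives, for a small $\eta>0$. A test meets this set with probability $o(1)$. So the counts of these items are within $o(1)$, in total variation, of independent Poisson variables with means $(1+o(1))\mu P(y|1)$. By Stirling's formula, each of the items matches with probability $p^{-\hat\mu J_1(\beta)-o(1)}$. Hence w.h.p.\ some defective $i$ matches.

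Given the defective columns and the outcomes, each non-defective independently matches and avoids all tests of $i$, with probability $p^{-\hat\mu J_0(\beta)-o(1)}$. So w.h.p.\ some non-defective $j$ does so. Swapping $i$ for $j$ leaves the cost unchanged, and so no relaxation is exact.

\section{Exactness of the LP for One-Sided Noise}\label{app:LP}

Assume that $R<\min\{R^*,\Rloc\}$, and condition on the defective columns and the outcomes. Let $N_i$ be the number of tests of $\Tc_1$ that contain the defective $i$. If $\rho_{10}=0$, discard the items in negative tests.

In each case below, we call certain non-defectives \emph{bad}, in such a way that for some constants $C$ and $\epsilon>0$,
\begin{equation}\label{eq:bad}
\PP[j\text{ is bad and lies in every test of }F]\le\frac{k^{1-\epsilon}}p\Big(\frac Ck\Big)^{|F|}\qquad\text{for all }F\subseteq\Tc_1 .
\end{equation}
Since the columns are independent, any $h$ given tests of $\Tc_1$ then all contain bad items with probability $O(k^{-\epsilon h})$. Take $h>2/\epsilon$ and apply a union bound. W.h.p., only $O(1)$ of the $N_i$ tests of each defective contain a bad item. Let $\Tc_1'$ be the set of tests of $\Tc_1$ with no bad item.

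\textbf{Case 1 ($\rho_{01}=0$).} By Appendix \ref{app:alg}, we have $R^*\log2=I_0+w_1D^+_\nu(1)$. Let $\mu'=w_1n/k$. The condition $R<\Rloc$ says that $\mu'\ge(1+\Omega(1))\log k$. So w.h.p.\ all $N_i$ are $\Theta(\log k)$, and all but $o(k)$ of them are $(1+o(1))\mu'$.

Give each test of $\Tc_1$ the weight $1/N_i$, where $i$ is its defective. The \emph{score} of an item is the total weight of its tests. Call a remaining non-defective bad if its score is at least $1-\eta$. With $\lambda=(\log\frac1\nu)^+$, a non-defective satisfies
\[
\log\EE\big[e^{\lambda\mu'\cdot\mathrm{score}}\big]\le\frac\nu k\sum_{i\in S}N_i\big(e^{\lambda\mu'/N_i}-1\big)=(1+o(1))\nu\mu'(e^\lambda-1).
\]
So it is bad with probability at most $\exp(-\frac nk(R^*\log2-O(\eta)))$. Requiring it to lie in a given test multiplies this Chernoff bound by at most $\frac\nu ke^{\lambda\mu'/N_i}=O(1/k)$. This proves \eqref{eq:bad} for small $\eta$.

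Now keep only the weights on $\Tc_1'$, and rescale them so that each defective again has score $1$. The weights grow by a factor $1+o(1)$, so every remaining non-defective now has score below $1$. For an LP point of finite cost, summing the constraints $\sum_{j\in t}x_j\ge1$ with these weights gives $\sum_j\mathrm{score}(j)\,x_j\ge k=\sum_jx_j$. Hence $x$ vanishes outside $S$, and $x=\one_S$.

\textbf{Case 2 ($\rho_{10}=0<\rho_{01}$ and $\nu\ge1-\rho_{01}$).} Here $R^*\log2=I_0$, so \eqref{eq:bad} holds if we call every remaining non-defective bad. The LP objective is at least
\[
c_+\sum_{t\in\Tc_0\cup\Tc'_1}\Big(1-\sum_{j\in t}x_j\Big),
\]
with equality at $\one_S$. By the case $\ell=1$ in the proof of Lemma \ref{lem:local}, each $N_i$ exceeds by $\Omega(\log p)$ the number of tests of $\Tc_0$ containing any one bad item. So every defective lies in more tests of $\Tc_0\cup\Tc_1'$ than any bad item does. The linear lower bound is therefore uniquely minimized at $\one_S$.

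\section{Proofs of the Corollaries}\label{app:alg}

When $b=0$, \eqref{eq:lo} and \eqref{eq:up} show that $R^*\log2=\min\{I(a):\Phi_0(a)\le0\}$.

\textbf{Reverse Z-channel.} The constraint implies that $w_0a_0+w_1a_1\ge w_1$. By Jensen's inequality, it is best to take $a_0=a_1=\max\{\nu,\frac\nu{\nu+\rho}\}$, where $a_0$ plays no role if $\rho=0$. This choice is feasible, and gives the stated $R^*$.

If $\nu+\rho\ge1$, then $R^*\log2=(1-\rho)\nu e^{-\nu}\le(1-\rho)/e$, with equality at $\nu=1$. Otherwise $R^*\log2=\nu e^{-\nu}(\nu-\log(\nu+\rho))$, which is convex in $\rho\in[0,1-\nu]$. It is at most $(1-\rho)/e$ at $\rho=1-\nu$. At $\rho=0$ it equals $\xi\log\frac1\xi\le1/e$, where $\xi=\nu e^{-\nu}$. So it is at most $(1-\rho)/e$ throughout. Thus $\nu=1$ maximizes both $R^*$ and $\Rloc$, which gives $\Rsos$.

For $\rho>0$, \eqref{eq:minimax} and the minimax theorem show that the supremum over $\lambda$ equals
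\[
\min_{\beta\in[\rho,1]}\max\{D_1(\beta)/\theta,\ 1-\rho+D_\rho(\beta)\}.
\]
This expression is evaluated in the proof of \cite[Thm.~1]{SJ}. It gives the second and third cases of the achievable rate there, and the term $1-\rho$ gives the first.

\textbf{Z-channel.} The constraint is $a_1\ge1$, which gives $R^*$. Since $\Psi(\lambda)=1-\rho^\lambda$, the supremum in \eqref{eq:Rloc} is $(1-\rho)/\theta$. For $\nu<1$, put $\xi=\nu e^{-\nu}\in(0,1/e)$, so that $D_\nu(1)=\log\frac1\xi-1$. We must maximize $\xi\min\{\log\frac1\xi-1,\frac{1-\theta}\theta\}$. The maximum is at $\xi=e^{-2}$ if $\theta\le\frac12$, and at $\xi=e^{-1/\theta}$ otherwise.

\textbf{Two-sided noise.} At the constant sequence $a\equiv\nu$, we have $I(a)=0$ and
\[
\Phi_0(a)=\nu e^{-\nu}\big((1-\rho_{10})(1-\nu)^+-\rho_{01}-b\rho_{10}\big).
\]
If $\rho_{01}+(1+b)\rho_{10}\ge1$, this is negative for every $\nu$, and so $R^*=0$ by \eqref{eq:up}.

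Otherwise, consider $\phi(\nu)=w_1(1-\nu)-w_0\nu-b\sum_{r\ge1}v_r$. It is positive for small $\nu$ and negative at $\nu=1$. Take $\nu$ slightly above its largest zero in $(0,1)$. The LP point that equals $\frac12$ on $S$ and $\frac k{2(p-k)}$ elsewhere has cost $\cost(\one_S)+\frac12c_+n(\phi(\nu)+o(1))$ w.h.p. Since \eqref{eq:crude} also holds for the LP, every LP optimum is at distance $\Omega(k)$ from $\one_S$.

On the other hand, keeping only the terms $r\le2$ of the first sum in \eqref{eq:Phi} gives
\[
\frac{\Phi(\delta,a)}\delta\ge\phi(\nu)+w_2(\delta-\nu)^++bv_2(1-\delta)-\sum_{r\le2}w_r|a_r-\nu| .
\]
The two middle terms sum to at least $\min\{w_2,bv_2\}(1-\nu)$, which exceeds $|\phi(\nu)|$ for our choice of $\nu$. So $\Phi\le0$ forces $(a_0,a_1,a_2)$ to be bounded away from $(\nu,\nu,\nu)$, and $R^*>0$. Since $\Rloc>0$, we also have $\Rsos>0$.

\end{document}
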